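# Adaptive Finite Elements for Optimal Control of the Planar Obstacle Problem: Nearly Optimal Rates under Quadratic Growth, without Free Boundary Regularity or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed optimal control of the obstacle problem on a convex polygon. The desired state is bounded. The effective load is piecewise $W^{2,\infty}$ and satisfies a covering condition near its zero set, which holds for generic smooth loads. We construct an adaptive finite element method of logarithmically growing degree whose discrete problems are assumed to be solved globally.

The first main result is a posteriori error control without consistency errors. If the initial mesh is fine enough in terms of the data alone, every step encloses the optimal value, all global minimizers, and their free boundaries in the region of negative effective load. The second main result assumes in addition quadratic growth at the global minimizers. With $N$ degrees of freedom, the controls then converge in $L^2$ like $N^{-1}$ and the optimal values like $N^{-2}$, up to logarithmic factors. Singular free boundaries and biactive sets of positive measure are admitted. Finally, we show that for this class of data no method on bisection meshes has a better worst-case rate than $N^{-1}$ for the control, and no nonadaptive linear space has a better one than $N^{-3/4}$.

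**Keywords** Adaptive finite elements • A posteriori error control • Convergence rates • Obstacle problem • Optimal control

**Mathematics Subject Classification (2020).** Primary 65K15; Secondary 35R35; 49M25; 65N30; 65N50.

## 1 Introduction

This paper determines how fast adaptive finite elements can approximate optimal controls of the obstacle problem. The control problem is nonconvex and nonsmooth. Its solutions typically have kinks along an unknown free boundary, and strict complementarity may fail on open sets.

Gaevskaya, Hintermüller, Hoppe, and Löbhard [10] derived a residual-type estimator which is reliable and efficient up to consistency errors. These errors contain the unknown solution and are approximated heuristically, as are the active and inactive sets. In the experiments of [10], the control error decays like $N^{-1}$ in the number $N$ of degrees of freedom, both with and without strict complementarity. Goal-oriented estimators are studied in [12, 16], without convergence rates. The a priori estimates in [3, 17] rest on quadratic growth and give at best almost first order in the mesh size, that is, almost $N^{-1/2}$. Sufficient conditions for growth or global optimality [1, 8, 14] restrict the sign or size of the multipliers. Optimal adaptive rates are known for linear state equations [11], and a posteriori enclosures of the free boundary are known for the uncontrolled obstacle problem [19].

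We show that the rate observed in [10] can be attained, up to logarithms, with quadratic growth as the only hypothesis on the solutions. The domain is a convex polygon, and the data satisfy (H1) and (H2) of Sect. 2.2.

The difficulty comes from nonconvexity. A mesh which resolves the computed solution may hide a better solution with a different free boundary. We therefore refine for all nearly optimal discrete solutions at once. This is affordable because of a geometric fact: the free boundaries of all controls which are $\varepsilon$-close to a minimizer and $\varepsilon^2$-optimal lie essentially in one common set of weighted area $\varepsilon$, up to logarithms.

Our method uses neither the piecewise linear discretization nor the estimator of [10], and it controls the adjoint state in $L^2$ rather than in $H^1$. It requires the global solution of finite dimensional nonconvex problems. We count degrees of freedom, not arithmetic operations, and we do not optimize constants or logarithms.

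Section 2 states the problem and draws consequences from strong stationarity. Section 3 proves the geometric fact just mentioned (Theorem 3.1). Section 4 introduces the discrete problem and compares it with the continuous one. Section 5 contains the algorithm and the two main results, error control (Theorem 5.1) and convergence rates (Theorem 5.2). In Sect. 6, examples without strict complementarity show that the rate for the control is optimal up to logarithms and cannot be reached without adaptivity (Theorem 6.1).

## 2 The Optimal Control Problem and Strong Stationarity

### 2.1 Notations and Preliminaries

Let $\Omega\subset\mathbb R^2$ be a convex polygon with vertex set $\mathcal V$, and let $V:=H^1_0(\Omega)$. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, omitting $D=\Omega$. By $B_s(x)$ or $B_s$ we denote open discs. A set is $s$-separated if its points have mutual distances at least $s$. The inverse of the Dirichlet Laplacian $-\Delta$ is $G:L^2(\Omega)\to H^2(\Omega)\cap V$.

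For $u\in L^2(\Omega)$, let $y=Su$ solve the obstacle problem with load $u$ and lower obstacle zero. Then $y\in H^2(\Omega)\cap V$, $y\ge0$, and (cf. [8, Theorems 2.2 and 2.3])

$$-\Delta y=u+\sigma,\qquad \sigma=-u\mathbf 1_{\{y=0\}}\ge0, \tag{2.1}$$

$$\|\Delta(Su_1-Su_2)\|_{L^1}\le2\|u_1-u_2\|_{L^1}. \tag{2.2}$$

We use the *comparison principle*: if $D\subset\Omega$ is open, $0\le v\in H^1(D)$, $-\Delta v\ge u$ in $D$, and $v\ge Su$ on $\partial D$, then $v\ge Su$ in $D$. For $0\le v\in H^2(B_{2s})$, Harnack's inequality reads

$$\sup_{B_s}v\lesssim\inf_{B_s}v+s\|\Delta v\|_{B_{2s}}. \tag{2.3}$$

If $v\ge0$ and $|\Delta v|\lesssim\beta$ in $B_{4s}(x)$, and $v(x)\lesssim\beta s^2$, then (2.3) and interior estimates give

$$\|\nabla v\|_{L^\infty(B_s(x))}+\|D^2v\|_{B_s(x)}\lesssim\beta s. \tag{2.4}$$

### 2.2 The Optimal Control Problem

Given $\alpha>0$, we minimize

$$\hat J(u):=J(Su,u),\qquad J(y,u):=\tfrac12\|y-y^d\|^2+\tfrac\alpha2\|u-g\|^2, \tag{2.5}$$

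over $L^2(\Omega)$. The minimum is denoted by $J^*$ and the nonempty set of global minimizers by $\mathcal U$. The problem in [10] has an upper obstacle $\psi$, a force $f$, and a shift control $u^d$. For $\psi\in V\cap H^2(\Omega)$, it takes the form (2.5) in the variables $\psi-y$ and $-(u+f+\Delta\psi)$, with desired state $\psi-y^d$ and *effective load* $g=-(u^d+f+\Delta\psi)$.

Let $\mathcal T_0$ be a conforming triangulation of $\Omega$, labeled for newest vertex bisection as in [4]. Let $\Gamma_0\supset\partial\Omega$ be the union of its edges, and set $w:=\max(-g,0)$. Throughout we assume:

- **(H1)** $y^d\in L^\infty(\Omega)$, and $g|_T\in W^{2,\infty}(T)$ for all $T\in\mathcal T_0$.
- **(H2)** There is $C_g$ such that, for $0<t\le1$, the set $\{0<w<t\}$ can be covered by $C_g/t$ discs of radius $t$.

Condition (H2) holds if, on each $T\in\mathcal T_0$, the function $g$ is nonnegative or has a $C^1$ extension with regular value $0$. By Sard's theorem, any smooth $g$ satisfies it after addition of almost any constant.

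For the rates, and only there, we also assume:

- **(H3)** For each $\bar u\in\mathcal U$ there is $\gamma>0$ such that $\hat J(u)\ge J^*+\gamma\|u-\bar u\|^2$ in an $L^2$-neighborhood of $\bar u$.

Since $S$ maps weakly convergent sequences in $L^2$ to strongly convergent ones, minimizing sequences are relatively compact in $L^2$. Hence (H3) implies that $\mathcal U$ is finite and that, for some $\gamma>0$,

$$\gamma\operatorname{dist}(u,\mathcal U)^2\le\hat J(u)-J^*\quad\text{whenever }\hat J(u)-J^*\le\gamma. \tag{2.6}$$

Constants hidden in $\lesssim$ depend only on the *data*, by which we mean $\Omega,\mathcal T_0,\alpha,C_g$, and the norms in (H1). The level of accuracy is an integer $L\ge L_*$, where $L_*$ is sufficiently large in terms of the data. We set

$$\varepsilon:=2^{-L},\qquad r:=L^2\varepsilon,\qquad\lambda:=L^3\varepsilon,\qquad\tau(x):=L\lambda^2/w(x). \tag{2.7}$$

### 2.3 Consequences of Strong Stationarity

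Let $\bar u\in\mathcal U$ have state $\bar y$ and multiplier $\bar\sigma$, and put $q:=\bar u-g$. From $\hat J(\bar u)\le\hat J(g)$ we get $\|\bar y\|_{H^2}\lesssim1$. Let

$$\mathcal K:=\{v\in V\mid v\ge0\text{ quasi-everywhere on }\{\bar y=0\},\ (\bar\sigma,v)=0\}.$$

By Mignot's theorem [18] (see also [8, Theorem 2.8]), the adjoint state $p:=-\alpha q$ satisfies

$$p\in\mathcal K,\qquad(\nabla p,\nabla v)\le(\bar y-y^d,v)\quad\text{for all }v\in\mathcal K. \tag{2.8}$$

Part (a) of the next result is essentially contained in [10, Proposition 2.16] and [8, Sect. 4].

**Proposition 2.1.** *For every $\bar u\in\mathcal U$ the following holds.*

*(a) $\bar\sigma=w\mathbf 1_{\{\bar y=0\}}$ and $q\bar\sigma=0$.*

*(b) $|\Delta q|\lesssim1$ in $\{\bar y>0\}$. For some $C_0\lesssim1$, the distribution $m:=\Delta|q|+C_0\,dx$ is a measure with $m\ge|\Delta q|+dx$ and $m(\Omega)\lesssim1$.*

*(c) $\|q\|_{L^\infty}\lesssim1$. For $t>0$ and Lipschitz functions $\chi$,*

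$$\int_{\{|q|\le t\}}|\nabla q|^2\lesssim t,\qquad\|\chi\nabla q\|^2\lesssim\|q\nabla\chi\|^2+\int\chi^2|q|. \tag{2.9}$$

*(d) If $B_{2s}\subset\Omega$, then*

$$\sup_{B_s}|q|\lesssim s^{-1}\|q\|_{B_{2s}}+s^2, \tag{2.10}$$

$$\sup_{B_s}|q|\lesssim|q(x)|+\int_{B_{2s}}\log\frac{8s}{|x-x'|}\,dm(x')\quad\text{for a.e. }x\in B_s. \tag{2.11}$$

*Proof.* (a) On $\{\bar y=0\}$, the control may be replaced by any nonpositive function without changing the state. Thus $\bar u=\min(g,0)$ there.

(b) The first claim follows from (2.8). For a test function $\varphi\ge0$, both $\varphi\min(np^+,1)$ and $-\varphi\min(np^-,1)$ belong to $\mathcal K$. We insert them in (2.8), drop the nonnegative term containing $n|\nabla p|^2$, and let $n\to\infty$. This gives $\nu_\pm:=\Delta q^\pm+C_1\ge0$ with $C_1=\|\bar y-y^d\|_{L^\infty}/\alpha$. The functions $v_n=\min(1,nG1)$ are superharmonic and increase to $1$. Hence

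$$\langle\nu_\pm,v_n\rangle=-(\nabla q^\pm,\nabla v_n)+C_1\int v_n\le C_1|\Omega|.$$

Take $m=\nu_++\nu_-+dx$.

(c) We have $-\Delta|q|\le C_0$. Apply the maximum principle, and test with $\min(|q|,t)$ and with $\chi^2|q|$.

(d) Estimate (2.10) is the mean value inequality. Let $H\ge0$ be harmonic in $B=B_{2s}$ with boundary values $|q|$, and let $G_B$ be the Green operator of $B$. Then $H-G_Bm\le|q|\le H+C_0s^2$. Harnack's inequality for $H$ and $m\ge dx$ yield (2.11). ∎

## 3 Free Boundaries of Nearly Optimal States

Fix $\bar u\in\mathcal U$ and define

$$\mathcal W(\bar u):=\{u\in L^2(\Omega)\mid\|u-\bar u\|\le r,\ \hat J(u)\le J^*+r^2\},$$

$$\Lambda_t(\bar u):=\{x\in\Omega\setminus\Gamma_0\mid t\le w(x)<2t,\ \tfrac12\tau(x)\le Su(x)\le2\tau(x)\text{ for some }u\in\mathcal W(\bar u)\}.$$

Thus $\Lambda_t$ collects the points at which some nearly optimal state has just left the obstacle.

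**Theorem 3.1.** *Assume (H1) and (H2). Let $\varepsilon^{1/2}\le t\le\|g\|_{L^\infty}$ and $s_0:=L^2\lambda/t$. Then $\Lambda_t(\bar u)$ can be covered by $\lesssim L^2/s_0$ discs of radius $s_0$.*

The proof needs three lemmas. The first one replaces an arbitrary $L^2$ perturbation of the load by an explicit one.

**Lemma 3.2.** *Let $\|u-\bar u\|\le r$, $x_0\in\Omega$, $s\ge\varepsilon$, and $k_s(x):=\lambda(|x-x_0|^2+s^2)^{1/2}$. There are $v_\pm\in H^2(\Omega)$ with*

$$0\le v_\pm\le2k_s,\qquad v_\pm(x_0)=\lambda s,\qquad-\Delta v_\pm\ge\pm(u-\bar u)-\frac{2\lambda}{(|x-x_0|^2+s^2)^{1/2}}.$$

*Proof.* Let $z=G(u-\bar u)$, so that $\|z\|_{H^2}\lesssim r$. By [5],

$$|z(x)-z(x_0)|\lesssim r|x-x_0|\big(1+\big|\log|x-x_0|\big|\big)^{1/2}.$$

Since $\lambda=Lr$ and $s\ge2^{-L}$, it follows that $|z-z(x_0)|\le k_s$. Take $v_\pm=k_s\pm(z-z(x_0))$. ∎

The second lemma gives nondegeneracy. The optimal control need not be negative near the free boundary, so we obtain it from near-optimality, by a cut-off comparison in the spirit of Alt and Caffarelli [2].

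**Lemma 3.3.** *There is $\kappa>0$, depending only on the data, with the following property. Let $u\in\mathcal W(\bar u)$, $y=Su$, $t=w(x_0)>0$, and $B_s=B_s(x_0)\subset\Omega\setminus\Gamma_0$. Suppose that*

$$s\le\kappa t,\qquad r\le\kappa ts,\qquad y\le\kappa ts^2\ \text{ in }B_s.$$

*Then $y(x_0)\le16\lambda^2/t$. If $u=\bar u$, then $y(x_0)=0$.*

*Proof.* Hidden constants in this proof are independent of $\kappa$. For small $\kappa$ we have $-3t/2\le g\le-t/2$ in $B_s$ and $s^2\lesssim\kappa^2t$.

Let $u'=g$ on $B_s\cap\{y=0\}$ and $u'=u$ elsewhere. Then $Su'=y$ and $\hat J(u')=\hat J(u)-\frac\alpha2\|u-u'\|^2$, whence $\|u'-\bar u\|\lesssim r$. In $B_s$,

$$-\Delta y=u'\mathbf 1_{\{y>0\}},\qquad q=(\bar u-u')-\Delta y-g\mathbf 1_{\{y>0\}}. \tag{3.1}$$

Let $\chi$ be a standard cut-off function for $B_s$ which equals one on $B_{3s/4}$. Put $Q:=\|\chi^2q\|+ts$. By (2.9),

$$\|\chi^2u'\|\lesssim Q,\qquad\|\chi^2v\|+s\|\chi^3\nabla v\|\lesssim Q\quad\text{for }v\in\{q,\bar u\}.$$

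Testing the first equation of (3.1) with $\chi^2y$ gives $\|\chi\nabla y\|^2\lesssim\kappa ts^3Q$. Integration by parts therefore yields

$$|(\chi^4v,\Delta y)|\lesssim(\kappa ts)^{1/2}Q^{3/2}\quad\text{for }v\in\{q,\bar u\}. \tag{3.2}$$

Multiplying the second equation of (3.1) by $\chi^4q$, we obtain $Q^2\lesssim tsQ+(ts)^{1/2}Q^{3/2}$, that is, $Q\lesssim ts$. Multiplying the first one by $\chi^4\Delta y$ and using (3.2) for $v=\bar u$, we obtain

$$\|\chi^2\Delta y\|^2\lesssim rts+\kappa^{1/2}t^2s^2\lesssim\kappa^{1/2}t^2s^2.$$

Let $\zeta$ be a standard cut-off function with $\zeta=0$ on $B_{s/2}$ and $\zeta=1$ outside $B_{3s/4}$, and set $\tilde y=\zeta y$. The preceding estimates show $\|\Delta(\tilde y-y)\|\lesssim\kappa^{1/4}ts$. Define $\tilde u=g$ on $B_{s/2}$ and $\tilde u=u'-\Delta(\tilde y-y)$ elsewhere. Then $S\tilde u=\tilde y$, and

$$-r^2\le\hat J(\tilde u)-\hat J(u')\le-\tfrac\alpha2\|u'-g\|^2_{B_{s/2}}+C\kappa^{1/4}t^2s^2+C\kappa ts^4.$$

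Thus $\|q\|_{B_{s/2}}\lesssim\kappa^{1/8}ts$. For small $\kappa$, (2.10) gives $\bar u\le-t/4$ in $B_{s/4}$.

Take $v_+$ from Lemma 3.2 with radius $16\lambda/t$, and let $v=\frac t{32}|x-x_0|^2+v_+$. Then $v\ge0$ and $-\Delta v\ge u$ in $B_{s/4}$. If $\kappa\le1/512$, also $v\ge y$ on $\partial B_{s/4}$. By comparison, $y(x_0)\le16\lambda^2/t$. For $u=\bar u$ we omit $v_+$. ∎

The third lemma is the estimate behind Caffarelli's bound for the Hausdorff measure of the free boundary [6].

**Lemma 3.4.** *Let $B_{4\rho}\subset\Omega$, $v\in L^2(\Omega)\cap H^1(B_{4\rho})$, $Y=Sv$, and $\theta>0$. Then*

$$\int_{B_{2\rho}\cap\{|\nabla Y|<\theta\}}|\Delta Y|^2\lesssim\theta\big(\|\nabla v\|_{L^1(B_{4\rho})}+\|D^2Y\|_{B_{4\rho}}\big).$$

*Proof.* Let $\partial^h$ be a difference quotient in a coordinate direction, $\Theta$ the truncation at $\pm\theta$, and $\zeta$ a cut-off function for $B_{3\rho}$ equal to one on $B_{2\rho}$. Complementarity gives $\Theta(\partial^hY)\,\partial^h\sigma\le0$. Testing $-\Delta\partial^hY=\partial^hv+\partial^h\sigma$ with $\zeta\Theta(\partial^hY)$, we find

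$$\int\zeta|\nabla\Theta(\partial^hY)|^2\le\theta\int\big(\zeta|\partial^hv|+|\nabla\zeta||\nabla\partial^hY|\big).$$

Let $h\to0$ and add over both directions. ∎

*Proof of Theorem 3.1.* We may assume $\Lambda:=\Lambda_t(\bar u)\ne\emptyset$. Let $n(s)$ be the largest cardinality of an $s$-separated subset of $\Lambda$, and set

$$X:=\sup_{s_0\le s\le1}s\,n(s)\in[1,\infty).$$

It suffices to prove $X\lesssim L^2$. By (H2),

$$n(s)\lesssim1/s\quad\text{for }t\lesssim s\le1,\qquad n(s)\lesssim t/s^2\quad\text{for }s\lesssim t. \tag{3.3}$$

So only $s_0\le s\le\kappa t$ needs attention.

*Step 1: two barriers for all controls.* Let

$$\Phi:=2\lambda\big(\operatorname{dist}(\cdot,\Lambda)^2+s_0^2\big)^{-1/2},\qquad Y^\pm:=S(\bar u\pm\Phi).$$

For $s_0\le s\le1$, the $s$-neighborhood of $\Lambda$ has area $\lesssim Xs$. Dyadic summation gives

$$0\le\Phi\le2t/L^2,\qquad\|\Phi\|_{L^1}+s_0\|\nabla\Phi\|_{L^1}\lesssim\lambda LX. \tag{3.4}$$

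Let $x\in\Lambda$, with associated control $u$ and state $y$. We apply Lemma 3.2 at $x$ with radius $s_0$. Comparison in $\Omega$ gives $y\le Y^++v_+$ and $Y^-\le y+v_-$. For $s\ge s_0$, therefore,

$$y(x)+Y^-(x)\lesssim ts^2/L^2,\qquad y\le Y^++Cts^2/L^2\ \text{ in }B_s(x). \tag{3.5}$$

*Step 2: a lower bound.* Let $x\in\Lambda$, $s_0\le s\le\kappa t$, and $B_{4s}(x)\cap\Gamma_0=\emptyset$. We claim that

$$\theta:=(ts)^{-1}\|\Delta Y^+\|_{B_{4s}(x)}\gtrsim1. \tag{3.6}$$

We have $r\le ts/L^3$ and $y(x)\ge\tau(x)/2>16\lambda^2/w(x)$. So Lemma 3.3 gives $\sup_{B_s(x)}y>\kappa ts^2$, and (3.5) gives $\sup_{B_s(x)}Y^+\ge\kappa ts^2/2$.

Suppose that $\theta$ is small. Then (2.3) shows $Y^+>0$ in $B_{2s}(x)$, so that $\bar u=-\Delta Y^+-\Phi$ there. Since $|\Delta y|\le|u|$, we get $\|\Delta y\|_{B_{2s}(x)}\lesssim(\theta+L^{-2})ts$. Now (2.3) and (3.5) give $\sup_{B_s(x)}y\lesssim(\theta+L^{-2})ts^2$, a contradiction.

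*Step 3: a Whitney covering.* Let $s_*(x)$ be the largest $\rho\in[0,\kappa t]$ with $B_\rho(x)\cap\Gamma_0=\emptyset$ and $m(B_\rho(x))\le t/L$. This function is $1$-Lipschitz. For $s_0\le\rho\le\kappa t$,

$$\text{a $\rho$-separated subset of }\{x\in\Lambda\mid s_*(x)<128\rho\}\text{ has }\lesssim L^{1/2}/\rho\text{ points.} \tag{3.7}$$

If $128\rho>\kappa t$, this follows from (3.3). Otherwise, $\lesssim1/\rho$ of the points are within distance $128\rho$ of $\Gamma_0$. The others satisfy $m(B_{128\rho}(x))>t/L$, so their number is $\lesssim\min(L/t,t/\rho^2)\le L^{1/2}/\rho$.

Fix $s\in[s_0,\kappa t]$ and an $s$-separated set $\Xi\subset\Lambda$. By (3.7), $\lesssim L^{1/2}/s$ of its points have $s_*<128s$. We sort the others into the classes $32\rho\le s_*<64\rho$, where $\rho\in\{4s,8s,\dots\}$. In each class we select a maximal $\rho$-separated set of centers $c$, and we write $\rho_c=\rho$. The discs $B_{\rho_c}(c)$ cover their class. The discs $B_{4\rho_c}(c)$ have bounded overlap, since $s_*$ is comparable to $\rho_c$ on them. There are $\lesssim L$ classes, so (3.7) gives

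$$\sum_c\rho_c\lesssim L^{3/2}. \tag{3.8}$$

*Step 4: counting.* Fix a center $c$, write $\rho=\rho_c$, and set $\beta:=t+\sup_{B_{16\rho}(c)}|q|$. Then $|\Delta Y^\pm|\lesssim\beta$ in $B_{16\rho}(c)$. By (2.9), (2.4), and (3.5),

$$\|\nabla\bar u\|_{L^1(B_{4\rho}(c))}+\|D^2Y^-\|_{B_{4\rho}(c)}\lesssim\beta\rho. \tag{3.9}$$

Let $x$ be one of the $n_c$ points of $\Xi\cap B_\rho(c)$. We apply (2.11) on $B_{32\rho}(c)$ and average over $B_s(x)$. As $m(B_{32\rho}(c))\le t/L$ and $\log(\rho/s)\lesssim L$, we get $\beta\lesssim t+s^{-1}\|q\|_{B_s(x)}$.

Since $Y^+\ge\bar y$, (2.1) shows that the multiplier of $Y^+$ is at most $\bar\sigma\le w$. Hence $|q|\le|\Delta Y^+|+Ct$ in $B_s(x)$. Together with (3.6), this gives

$$\beta^2s^2\lesssim\|\Delta Y^+\|^2_{B_{4s}(x)}\lesssim\int_{B_{4s}(x)}\big(|\Delta Y^-|^2+\beta|\Delta(Y^+-Y^-)|\big).$$

By (2.4) and (3.5), $|\nabla Y^-|\lesssim\beta s$ in $B_{4s}(x)$. We sum over the $n_c$ points, apply Lemma 3.4 and (3.9), and divide by $\beta^2s$. Since $\beta\ge t$,

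$$s\,n_c\lesssim\rho+t^{-1}\|\nabla\Phi\|_{L^1(B_{4\rho}(c))}+(ts)^{-1}\|\Delta(Y^+-Y^-)\|_{L^1(B_{4\rho}(c))}.$$

Summing over $c$ and using (2.2), (3.4), and (3.8), we arrive at

$$X\lesssim L^{3/2}+\frac{\lambda LX}{ts_0}=L^{3/2}+\frac XL.$$

For $L\ge L_*$ the last term can be absorbed. ∎

## 4 Finite Element Approximation

Let $\mathcal T$ be a conforming bisection refinement of $\mathcal T_0$ whose element diameters satisfy $h_T\gtrsim\varepsilon^2$ and

$$h_T\le\min\big\{L^{-2}\varepsilon^{1/2},\ \varepsilon+L^{-3}\operatorname{dist}(T,\Gamma_0),\ \varepsilon^2+L^{-1}\operatorname{dist}(T,\mathcal V)\big\}. \tag{M1}$$

In particular, only $\lesssim L$ dyadic element sizes occur. For a node $a$, let $\varphi_a$ be the piecewise linear nodal basis function, $\omega_a$ its support, and $h_a=\operatorname{diam}\omega_a$. We put $\tilde\omega_a:=\bigcup_{a'\in\omega_a}\omega_{a'}$ and $\omega_T:=\bigcup_{a\in T}\omega_a$.

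### 4.1 The Discrete Optimal Control Problem

Let $\delta:=L\varepsilon^2$ and

$$Y_h:=\{v\in C^1(\bar\Omega)\mid v|_T\in P_{L+5}(T),\ T\in\mathcal T\}.$$

A pair $(y_h,u_h)\in Y_h\times L^2(\Omega)$ is called *feasible* if there is a union $A_h$ of elements on which $g\le0$ such that:

- **(F1)** On $A_h$ we have $y_h=0$ and $u_h=g$. On every other element, $u_h\in P_{L+3}(T)$ and $h_T\|\Delta y_h+u_h\|_T\le\delta$.
- **(F2)** $y_h\ge-\delta$ in $\Omega$, and $y_h\le\delta$ on $\partial\Omega$.
- **(F3)** For each interior node, $\sigma_h(a):=-(\Delta y_h+u_h,\varphi_a)_{\Omega\setminus A_h}$ satisfies $0\le\sigma_h(a)\le\|g\|_{L^\infty}(1,\varphi_a)$.
- **(F4)** If $\operatorname{dist}(a,\partial\Omega)>L\varepsilon$, then $\sigma_h(a)=0$ or $y_h\le\delta$ on $\omega_a$.

The discrete problem is to minimize $J(y_h,u_h)$ over all feasible pairs. As in [10], the multiplier is nodal, and (F4) is a relaxed complementarity condition. The feasible set contains $(0,0)$ and is a finite union of closed convex sets of finite dimension, so a minimizer exists. The number $N$ of unknowns satisfies $\#\mathcal T\le N\lesssim L^2\#\mathcal T$.

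**Proposition 4.1.** *Every feasible pair satisfies $\|y_h-Su_h\|_{L^\infty}\lesssim L^2\varepsilon^2$.*

*Proof.* For an interior node $a$, let $O_a\subset\omega_a$ be the largest disc centered at $a$. Following [7], set $Iv:=\sum_a\varphi_a|O_a|^{-1}\int_{O_a}v$. The disc averages reproduce affine functions. Hence, for $v$ vanishing on $\partial\Omega$, Sobolev embedding and the Bramble–Hilbert lemma give

$$\|v-Iv\|_T\lesssim\min\{\|\nabla v\|_{L^1(\omega_T)},\ h_T\|D^2v\|_{L^1(\omega_T)}\}.$$

The Green function $G_x$ satisfies (see [9])

$$\|\nabla G_x\|_{L^1(\Omega\cap B_s(x))}\lesssim s,\qquad\|D^2G_x\|_{L^1(\Omega\setminus B_s(x))}\lesssim\log(2+1/s).$$

We use the first-order bound for the $\lesssim L$ elements with $\operatorname{dist}(x,\omega_T)\le h_T$, and the second-order bound for the others. This gives

$$\sum_Th_T^{-1}\|G_x-IG_x\|_T\lesssim L. \tag{4.1}$$

Put $R:=\mathbf 1_{\Omega\setminus A_h}(\Delta y_h+u_h)$, $\sigma':=\sum_a\sigma_h(a)|O_a|^{-1}\mathbf 1_{O_a}$, and $\tilde y:=G(u_h+w\mathbf 1_{A_h}+\sigma')$. Then $-\Delta(\tilde y-y_h)=R+\sigma'$ and $|\tilde y-y_h|\le\delta$ on $\partial\Omega$. Moreover,

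$$G(R+\sigma')(x)=(R,G_x-IG_x).$$

By (F1) and (4.1), $\|\tilde y-y_h\|_{L^\infty}\lesssim L\delta$.

Let $\sigma''$ be the part of $\sigma'$ from the nodes exempted in (F4). By (F3) and (M1), it is $\lesssim1$ and supported within distance $\rho\lesssim L\varepsilon$ of $\partial\Omega$. The function $d=\operatorname{dist}(\cdot,\partial\Omega)$ is concave, so the barrier $\rho^2-(\rho-d)_+^2$ shows $0\le G\sigma''\lesssim L^2\varepsilon^2$.

Thus $\hat y:=\tilde y-G\sigma''$ solves $-\Delta\hat y=u_h+\hat\sigma$ with $\hat\sigma\ge0$. For some $c\lesssim L^2\varepsilon^2$, we have $\hat y\ge-c$ in $\Omega$ and $\hat y\le c$ on $\operatorname{supp}\hat\sigma$. Comparison gives $Su_h\le\hat y+c$. The function $\hat y-c-Su_h$ is subharmonic where it is positive, and hence is nowhere positive. ∎

### 4.2 Approximation of Global Minimizers

Fix $\bar u\in\mathcal U$, extend $m$ by zero outside $\Omega$, and set

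$$\mathcal C:=\{x\in\Omega\setminus\Gamma_0\mid\bar y(x)=0,\ w(x)>\varepsilon^{2/3}\}.$$

Let $B_a:=B_{Kh_a}(a)$, where the constant $K$ is fixed in the proof below and depends only on shape regularity. Each point lies in $\lesssim L$ of the doubled discs $2B_a$. We say that $\mathcal T$ *resolves* $\bar u$ if

$$h_T\le\varepsilon w(x)^{-1/2}+L^{-1}\operatorname{dist}(x,T)\quad\text{for all }x\in\partial\mathcal C\setminus\Gamma_0,\ T\in\mathcal T, \tag{4.2}$$

$$\sum_ah_a^2\,m(2B_a)^2\lesssim L\varepsilon^2. \tag{4.3}$$

**Proposition 4.2.** *If $\mathcal T$ resolves $\bar u$, there is a feasible pair with*

$$|J(y_h,u_h)-J^*|+\|u_h-\bar u\|^2\lesssim L\varepsilon^2,\qquad|y_h-\bar y|\lesssim L\varepsilon^2/w\ \text{ on }\{w\ge\varepsilon^{1/2}\}.$$

*Proof.* *Step 1: local approximation.* Let $E_a:=\min_{\pi\in P_L}|\bar y-\pi|_{H^2(\omega_a)}$. We call nodes *close* if they are joined by at most four edges.

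Let $v$ be biharmonic in a disc $B$, with $|v|_{H^2(B)}\lesssim1$. By interior analyticity, its Taylor polynomial of degree $L$ has error $\lesssim(C\theta)^{L-1}$ in the $H^2$ seminorm on the concentric disc $\theta B$. Fix $\theta\le1/2$ with $C\theta\le2^{-6}$, so that this error is $\lesssim\varepsilon^6\lesssim h_a^3$. Then fix $K$ such that $\omega_{a'}\subset\theta B_a$ whenever $a'$ is close to $a$.

Suppose that $B_a$ meets at most one side of $\Omega$. We reflect $\bar y$ oddly if necessary and subtract the Green potential of $-\Delta\bar y$ in $B_a$. The remainder is harmonic, and so

$$E_{a'}\lesssim\|\Delta\bar y\|_{B_a\cap\Omega}+h_a^3\quad\text{for $a'$ close to }a. \tag{4.4}$$

If $B_a\cap\Gamma_0=\emptyset$, let $H$ be the harmonic replacement of $\bar u$ in $B_a$. Then $\|\bar u-H\|_{B_a}\lesssim h_a|\Delta\bar u|(B_a)$. Subtracting from $\bar y$ the Green potential of $\bar u-H+\bar\sigma$ leaves a biharmonic function. Hence

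$$E_a\lesssim h_a|\Delta q|(B_a)+\|\bar\sigma\|_{B_a}+h_a^3. \tag{4.5}$$

*Step 2: classification of the nodes.* We call $a$

- a *contact node* if $2B_a\subset\mathcal C$;
- a *front node* if $2B_a$ meets $\Gamma_0$, or if $2B_a$ meets $\partial\mathcal C$ and $h_a^2\sup_{B_a}|q|\le\varepsilon^2$;
- a *bulk node* otherwise.

If $2B_a$ meets $\Gamma_0$, then $h_a\lesssim\varepsilon$ by (M1). If it avoids $\Gamma_0$ and contains a point $x\in\partial\mathcal C$, then $h_a\lesssim\varepsilon w(x)^{-1/2}\le w(x)$ by (4.2). In both cases,

$$h_a^2|g|\lesssim\varepsilon^2\quad\text{in }2B_a\cap\Omega. \tag{4.6}$$

For a front node $a$ we thus have $h_a^2(|g|+|q|+|\Delta\bar y|)\lesssim\varepsilon^2$ in $B_a\cap\Omega$, and

$$h_{a'}E_{a'}\lesssim\varepsilon^2\quad\text{for $a'$ close to }a. \tag{4.7}$$

This follows from (4.4) unless $B_a$ meets two sides of $\Omega$. In that case, (M1) gives $h_a\lesssim\varepsilon^2$, and $E_{a'}\lesssim1$ suffices.

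For a bulk node, (4.5) gives $E_a\lesssim e_a:=h_am(2B_a)+\|\bar\sigma\|_{B_a}$. We claim that

$$\sum_{a\text{ bulk}}e_a^2\lesssim L\varepsilon^2. \tag{4.8}$$

By (4.3), only the terms $\|\bar\sigma\|_{B_a}^2$ remain to be estimated. By (H2), the nodes with $2B_a\cap\mathcal C=\emptyset$ contribute $\lesssim L\int_{\{w\le\varepsilon^{2/3}\}}w^2\lesssim L\varepsilon^2$. The other bulk nodes satisfy (4.6) and $\sup_{B_a}|q|>\varepsilon^2/h_a^2$. Integrating (2.11) over $B_a\cap\{q=0\}$ gives

$$|B_a\cap\{q=0\}|\lesssim h_a^4\varepsilon^{-2}m(2B_a).$$

By Proposition 2.1(a) and (4.6), $\|\bar\sigma\|^2_{B_a}\lesssim\varepsilon^2m(2B_a)$. This proves (4.8).

*Step 3: the discrete state.* We use a partition of unity as in [15]. Let $\psi_a$ be the Argyris basis function for the value at $a$. It is a $C^1$ piecewise quintic supported in $\omega_a$, and $\sum_a\psi_a=1$. Choose $\pi_a\in P_L$ attaining $E_a$, with $\pi_a=0$ at contact nodes. After adjusting its affine part, $v_a:=\psi_a(\bar y-\pi_a)$ satisfies

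$$\|v_a\|_{L^\infty}+h_a\|\Delta v_a\|\lesssim h_aE_a. \tag{4.9}$$

We modify $v_a$ to $z_a$ as follows.

- At a contact node, $z_a:=v_a=0$.
- At a front node, subtract multiples of $C^1$ edge bubbles so that $z_a$ has zero mean on every edge. The bubble of an edge is the product of the squared barycentric coordinates of its endpoints, taken over the adjacent triangles and restricted to their union. Its degree is at most eight.
- At a bulk node, $z_a:=v_a-3\|v_a\|_{L^\infty}\sum_{a'\in\omega_a}\psi_{a'}^2$. The sum is at least $1/3$ on $\omega_a$, so $z_a\le0$.

Each $z_a$ is supported in $\tilde\omega_a$ and satisfies (4.9). Let $z'$ and $z''$ be the sums over the front and the bulk nodes, respectively. Then $y_h:=\bar y-z'-z''$ belongs to $Y_h$, the function $z''$ has compact support in $\Omega$, and

$$\|z'\|_{L^\infty}\lesssim\varepsilon^2,\qquad z''\le0,\qquad\|\Delta z''\|^2\lesssim L\varepsilon^2. \tag{4.10}$$

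Since all edge means of $z'$ vanish, elementwise integration by parts shows $(\Delta z',\varphi_a)=0$ for every interior node.

*Step 4: feasibility.* Let $F_h$ be the union of the sets $\tilde\omega_a$ over the front nodes. Let $A_h$ consist of the elements which lie in no $\tilde\omega_a$ of a front or bulk node, and put $I_h:=\Omega\setminus(A_h\cup F_h)$. With the elementwise $L^2$-projection $\Pi$ onto $P_{L+3}$, define

$$u_h:=g\ \text{ on }A_h,\qquad u_h:=\Pi(\bar u+\Delta z'')\ \text{ on }F_h,\qquad u_h:=-\Delta y_h\ \text{ on }I_h.$$

On $A_h\subset\mathcal C$ we have $y_h=0$ and $\bar u=g$. On $F_h$ we have $-(\Delta y_h+u_h)=\Pi(\bar\sigma+\Delta z')$. Hence (4.6) and (4.7) give (F1), while (4.10) gives (F2). Furthermore, $\sigma_h(a)=(\bar\sigma,\varphi_a)_{F_h}$, which gives (F3).

Suppose that $\sigma_h(a)>0$ and $\operatorname{dist}(a,\partial\Omega)>L\varepsilon$. Then $\bar y$ has a zero in $\omega_a$, and there is a front node $a'$ within two edges of $a$. By (M1), $B_{a'}\subset\Omega$. Inequality (2.3) in $B_{a'}$ yields $\bar y\lesssim\varepsilon^2$ on $\omega_a$, and (4.7) yields $|z'+z''|\lesssim\varepsilon^2$ there. This proves (F4).

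*Step 5: the errors.* We have

$$u_h-\bar u=\bar\sigma\mathbf 1_{I_h}+\Delta z''+\xi,\qquad\xi:=\mathbf 1_{F_h}(\Pi-1)(\bar u+\Delta z'').$$

On $T\subset F_h$ it holds $|q|\lesssim\varepsilon^2/h_T^2$. Applying the first estimate of (2.9) for each dyadic element size, we get

$$\|q-\Pi q\|_{F_h}^2\lesssim\sum_{T\subset F_h}h_T^2\|\nabla q\|_T^2\lesssim L\varepsilon^2.$$

Also $\|g-\Pi g\|\lesssim\varepsilon$ by (M1), and $\|\bar\sigma\|^2_{I_h}\lesssim L\varepsilon^2$ by (4.8). Hence $\|\xi\|^2+\|u_h-\bar u\|^2\lesssim L\varepsilon^2$. By (4.10), $\|y_h-\bar y\|^2$ obeys the same bound.

Since $q\bar\sigma=0$, the linear part of $J(y_h,u_h)-J(\bar y,\bar u)$ equals

$$-(\bar y-y^d,z'+z'')+\alpha\int z''\,d(\Delta q)+\alpha(q-\Pi q,\xi)_{F_h}.$$

The terms containing $z''$ are $\lesssim\int|z''|\,dm\lesssim\sum_{a\text{ bulk}}e_a^2$. So the whole expression is $\lesssim L\varepsilon^2$ in modulus.

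Finally, let $w(x)\ge\varepsilon^{1/2}$, and let $a$ be a bulk node with $x\in\tilde\omega_a$. By (M1), $w$ is comparable to $w(x)$ in $2B_a$. If $2B_a\cap\mathcal C=\emptyset$, then $\bar y>0$ in $2B_a$, and (4.5) gives $h_aE_a\lesssim h_a^4\lesssim\varepsilon^2$. Otherwise, (4.6) and (4.8) give $h_aE_a\lesssim L^{1/2}\varepsilon^2w(x)^{-1/2}$. Since $w\lesssim1$, the last assertion follows. ∎

## 5 A Posteriori Error Control and Convergence Rates

### 5.1 The Adaptive Algorithm

We attach the index $L$ to the quantities in (2.7) where needed, and put

$$\eta_L:=L^3\varepsilon_L^2,\qquad w_L:=L^3\varepsilon_L^{1/2}.$$

Fix $\vartheta\in C_c^\infty(B_1(0))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $B_{1/2}(0)$. For an element $T$ with barycenter $x_T$, let $\rho_T:=L^2h_T$ and $\vartheta_T(x):=\vartheta((x-x_T)/\rho_T)$.

Choose $L_0\ge L_*$. The initial mesh $\mathcal T_{L_0}$ is obtained by bisecting until (M1) and $h_T\le\varepsilon/(1+\|g\|_{L^\infty})$ hold at level $L_0$. For $L=L_0,L_0+1,\dots$ we perform the following steps.

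**MARK and REFINE** (for $L>L_0$). Starting from $\mathcal T_{L-1}$, repeatedly bisect, with conforming closure, every element that violates (M1) or one of the conditions

$$h_T\le\varepsilon w(x)^{-1/2}+L^{-1}\operatorname{dist}(x,T)\quad\text{for all }x\in\mathcal F_{L-1}\text{ with }w(x)\ge\varepsilon^{2/3}, \tag{M2}$$

$$\rho_T^2\,\big|(|u-g|,\Delta\vartheta_T)\big|\le\varepsilon^2\quad\text{for all }u\in\mathcal U_{L-1}. \tag{M3}$$

Condition (M3) is imposed only if $h_T\ge2\varepsilon$ and $B_{\rho_T}(x_T)\subset\Omega$. Elements with $h_T\le\varepsilon^2$ are never marked. So the process ends with a mesh $\mathcal T_L$ for which $h_T\gtrsim\varepsilon^2$.

**SOLVE.** Compute the discrete minimum $J_L$ on $\mathcal T_L$. Let $\mathcal X_L$ denote the compact set of feasible pairs with $J(y_h,u_h)\le J_L+\eta_L$.

**ESTIMATE.** Select a maximal $r_L$-separated set $\mathcal U_L\subset L^2(\Omega)$ among the controls of the pairs in $\mathcal X_L$. Define the following subsets of $\Omega\setminus\Gamma_0$:

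$$\Sigma_L:=\{x\mid w(x)\ge w_L/2,\ y_h(x)=\tau(x)\text{ for some }(y_h,u_h)\in\mathcal X_L\},$$

$$\mathcal F_L:=\{0<w<w_L\}\cup\{x\mid w(x)\ge w_L,\ \operatorname{dist}(x,\Sigma_L\cup\Gamma_0)\le L^4\varepsilon/w(x)\}.$$

Neither an exact solution nor a growth constant enters the algorithm. The set $\mathcal X_L$ need not be enumerated. Selecting a member of $\mathcal U_L$, or testing (M2) on one element, is a finite dimensional problem with the constraints of $\mathcal X_L$ and a few additional ones. Like the discrete problem itself, these problems are assumed to be solved globally.

### 5.2 Reliability

**Theorem 5.1.** *Assume (H1) and (H2). There is $L_*$, depending only on the data, such that for $L\ge L_0\ge L_*$:*

*(i) $|J^*-J_L|\le\eta_L$, and $\hat J(u_h)\le J^*+2\eta_L$ for all $(y_h,u_h)\in\mathcal X_L$.*

*(ii) Every $\bar u\in\mathcal U$ satisfies $\operatorname{dist}(\bar u,\mathcal U_L)\le2r_L$.*

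*(iii) For every $\bar u\in\mathcal U$, the set $\mathcal F_L$ contains all points of $\partial\{\bar y>0\}\setminus\Gamma_0$ at which $g<0$.*

*Proof.* We show by induction that $\mathcal T_L$ resolves every $\bar u\in\mathcal U$, with a constant in (4.3) depending only on the data. For $L=L_0$, this follows from the choice of the initial mesh and $m(\Omega)\lesssim1$.

*Step 1: resolution implies (i)–(iii).* Let $(y_h,u_h)$ be the pair from Proposition 4.2. It shows $J_L\le J^*+CL\varepsilon^2$. By Proposition 4.1, the discrete and the true cost differ by $\lesssim L^2\varepsilon^2$ on $\mathcal X_L$. Hence $J^*\le J_L+CL^2\varepsilon^2$. This gives (i). It also shows $(y_h,u_h)\in\mathcal X_L$, which gives (ii).

Suppose that a point $x$ as in (iii) does not belong to $\mathcal F_L$. Then $w(x)\ge w_L$. With $\ell:=L^4\varepsilon/w(x)\le w(x)/L^2$, the disc $B_\ell(x)$ avoids $\Sigma_L\cup\Gamma_0$. On this disc, $w(x)/2\le w\le2w(x)$ and $|y_h-\bar y|\le\tau/2$.

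Since $\bar y(x)=0$ and $y_h-\tau$ has no zero in $B_\ell(x)$, we have $y_h<\tau$ there. Thus $\bar y\le3\tau(x)=3w(x)\ell^2/L$ in $B_\ell(x)$. Lemma 3.3, applied with $s=\ell/2$ at all points near $x$, shows that $\bar y$ vanishes near $x$. This is a contradiction.

*Step 2: (ii) and (iii) at level $L-1$ imply resolution at level $L$.* A point $x\in\partial\mathcal C\setminus\Gamma_0$ has $w(x)\ge\varepsilon^{2/3}$. Either equality holds or $x\in\partial\{\bar y>0\}$. In both cases $x\in\mathcal F_{L-1}$, so (M2) implies (4.2).

For (4.3), choose $u\in\mathcal U_{L-1}$ with $\|u-\bar u\|\le4L^2\varepsilon$, and assign to each node an element containing it. Nodes whose element has $h_T<2\varepsilon$ contribute $\lesssim\varepsilon^2m(\Omega)\sum_am(2B_a)\lesssim L\varepsilon^2$.

For the other elements, (M1) gives $B^T:=B_{\rho_T}(x_T)\subset\Omega$ and $\rho_T^2\le\varepsilon$. By (M3),

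$$m_T:=m(\tfrac12B^T)\le(|q|,\Delta\vartheta_T)+C\rho_T^2\lesssim\varepsilon^2\rho_T^{-2}+\rho_T^{-1}\|u-\bar u\|_{B^T}.$$

Young's inequality gives $\rho_T^2m_T^2\lesssim\varepsilon^2m_T+\|u-\bar u\|^2_{B^T}$.

Consider the nodes whose elements satisfy $h\le h_T<2h$, and select a maximal $L^2h/4$-separated set of the corresponding barycenters. The selected discs $B^T$ have bounded overlap, as do the discs $2B_a$ of these nodes. Each such $2B_a$ lies in a selected $\frac12B^T$. Therefore

$$\sum_ah_a^2m(2B_a)^2\lesssim L^{-4}\sum_{T\text{ selected}}\rho_T^2m_T^2\lesssim L^{-4}\big(\varepsilon^2+\|u-\bar u\|^2\big)\lesssim\varepsilon^2.$$

Summation over the $\lesssim L$ dyadic values of $h$ proves (4.3). The constant does not depend on the one from the previous level. ∎

### 5.3 Convergence Rates

Let $N_L$ be the number of unknowns at level $L$, and let $d_H$ be the Hausdorff distance in $L^2(\Omega)$.

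**Theorem 5.2.** *Assume (H1)–(H3) and $L_0\ge L_*$. There is a constant $C$, independent of $L$, such that $N_L\le CL^{13}2^L$ and*

$$d_H(\mathcal U,\mathcal U_L)\le C\,\frac{\log^{15}N_L}{N_L},\qquad|J^*-J_L|\le C\,\frac{\log^{29}N_L}{N_L^2},\qquad\int_{\mathcal F_L}w\,dx\le C\,\frac{\log^{21}N_L}{N_L}.$$

*Proof.* In this proof, constants may also depend on $L_0$, $\gamma$, and $\#\mathcal U$. It suffices to consider large $L$. By Theorem 5.1(i) and (2.6), the control of each pair in $\mathcal X_L$ is within distance $(2\eta_L/\gamma)^{1/2}\le r_L/3$ of some $\bar u\in\mathcal U$, and it belongs to $\mathcal W(\bar u)$. Consequently,

$$\#\mathcal U_L\le\#\mathcal U,\qquad d_H(\mathcal U,\mathcal U_L)\le2r_L. \tag{5.1}$$

*Step 1: covering $\mathcal F_L$.* We claim that, for $\varepsilon^{2/3}/4\le t\le\|g\|_{L^\infty}$,

$$\mathcal F_L\cap\{t\le w<2t\}\text{ is covered by }\lesssim L^7/\varepsilon\text{ discs of radius }\varepsilon t^{-1/2}. \tag{5.2}$$

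For $t<2w_L$, (H2) gives the bound $t^{-1}(t^{3/2}/\varepsilon)^2=t^2/\varepsilon^2\lesssim L^6/\varepsilon$.

Let $t\ge2w_L$. By Proposition 4.1, $\Sigma_L\cap\{t'\le w<2t'\}\subset\bigcup_{\bar u\in\mathcal U}\Lambda_{t'}(\bar u)$ for every $t'$. So the set in (5.2) lies within distance $s_0=L^5\varepsilon/t$ of

$$\Gamma_0\cup\bigcup_{\bar u\in\mathcal U}\big(\Lambda_{t/2}(\bar u)\cup\Lambda_t(\bar u)\cup\Lambda_{2t}(\bar u)\big).$$

By Theorem 3.1, it is covered by $\lesssim L^2/s_0$ discs of radius $s_0$. Hence it is covered by $\lesssim L^2s_0t/\varepsilon^2=L^7/\varepsilon$ discs of radius $\varepsilon t^{-1/2}$. This proves (5.2). Summing over dyadic $t$ and using (H2) for the smallest values of $w$, we also obtain

$$\int_{\mathcal F_L}w\lesssim L^8\varepsilon. \tag{5.3}$$

*Step 2: counting marked elements.* Consider the elements with $h\le h_T<2h$ which are marked during the construction of $\mathcal T_L$. They have area $\gtrsim h^2$ and bounded overlap.

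The three conditions in (M1) are violated by $\lesssim L^4/\varepsilon$, $L^3/\varepsilon$, and $L^2$ of them, respectively.

Suppose that $T$ violates (M2) at a point $x$ with $t\le w(x)<2t$. Then $h\gtrsim\varepsilon t^{-1/2}$ and $\operatorname{dist}(x,T)\le2Lh$. By (5.2) at level $L-1$, there are $\lesssim L^9/\varepsilon$ such elements for each dyadic $t$, hence $\lesssim L^{10}/\varepsilon$ in all.

Suppose that $T$ violates (M3) for some $u\in\mathcal U_{L-1}$. Choose $\bar u\in\mathcal U$ with $\|u-\bar u\|\lesssim L^2\varepsilon$, and put $\rho=L^2h$. Then

$$\varepsilon^2\rho^{-2}\lesssim\big|(|u-g|,\Delta\vartheta_T)\big|\lesssim m(B^T)+\rho^{-1}\|u-\bar u\|_{B^T}.$$

So $m(B^T)\gtrsim\varepsilon^2/\rho^2$ or $\|u-\bar u\|_{B^T}^2\gtrsim\varepsilon^4/\rho^2$. A $\rho$-separated set of barycenters of such elements therefore has cardinality

$$\lesssim\min\{\rho^{-2},\,L^4\rho^2\varepsilon^{-2}\}\le L^2/\varepsilon.$$

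Each barycenter accounts for $\lesssim L^4$ elements. In view of (5.1), $\lesssim L^6/\varepsilon$ elements violate (M3).

*Step 3: conclusion.* There are $\lesssim L$ dyadic values of $h$, so $\lesssim L^{11}2^L$ elements are marked at level $L$. By the closure estimate of [4], $\#\mathcal T_L-\#\mathcal T_0$ is bounded by a constant times the total number of elements marked so far. Thus $\#\mathcal T_L\lesssim L^{11}2^L$ and $N_L\lesssim L^{13}2^L$, that is, $\varepsilon\lesssim L^{13}/N_L$.

By (M1), $N_L\gtrsim2^L$, so $L\lesssim\log N_L$. The assertions now follow from (5.1), Theorem 5.1(i), and (5.3). ∎

*Remark 5.3.* Under the assumptions of Theorem 5.2, the rate for the control carries over to $Su_h$ in $H^1$ and to the adjoint approximation $\alpha(g-u_h)$ in $L^2$. By Proposition 4.1 and the Lipschitz continuity of $S:L^2\to L^\infty$, it also holds for $y_h$ in $L^\infty$.

## 6 Lower Bounds

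Let $\Omega=(0,1)^2$ and $\alpha=1$. Fix $0\le g\in C_c^\infty(\Omega)$ with $g\ge1$ on $Q_0:=[1/4,3/4]^2$. Then (H2) holds trivially. Let $\mathcal O_M$ be the set of optimal controls for those $y^d$ with $\|y^d\|_{L^\infty}\le M$ for which

$$\hat J(u)\ge J^*+\tfrac12\|u-\bar u\|^2\quad\text{for all }u\in L^2(\Omega). \tag{6.1}$$

All these problems satisfy (H1)–(H3) with common constants.

**Theorem 6.1.** *For sufficiently large $M$, the following holds for all $N\ge1$.*

*(i) Every linear space $W\subset L^2(\Omega)$ of dimension $N$ satisfies*

$$\sup_{\bar u\in\mathcal O_M}\operatorname{dist}(\bar u,W)\ge cN^{-3/4},$$

*where $c>0$ is independent of $N$ and $W$.*

*(ii) For every $C_2>0$ there is $c>0$ such that every union $W$ of at most $e^{C_2N}$ affine spaces of dimension at most $N$ satisfies*

$$\sup_{\bar u\in\mathcal O_M}\operatorname{dist}(\bar u,W)\ge cN^{-1}.$$

With $N$ unknowns, there are only exponentially many choices of a bisection mesh, of elementwise polynomial degrees, and of a set of elements on which $u_h=g$. So (ii) applies to all such adaptive methods, while (i) applies to every discretization space chosen independently of $y^d$.

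*Proof.* We first construct elements of $\mathcal O_M$. Let $0\le\bar y\in W^{3,\infty}(\Omega)$ be supported in $Q_0$, with $|\Delta\bar y|\le1$ and $\Delta^2\bar y=f+\mu$. Here $f$ is bounded, and $\mu\ge0$ is a measure on $\{\bar y=0\}$. Set

$$\bar u:=-\Delta\bar y,\qquad p:=g-\bar u\ge0,\qquad y^d:=\bar y+\Delta g+f.$$

Then $S\bar u=\bar y$ and $\bar\sigma=0$, so the whole contact set is biactive. Moreover, $-\Delta p+\mu=\bar y-y^d$. For any $u$ with state $y$ and multiplier $\sigma$, it follows that

$$\hat J(u)-\hat J(\bar u)=\tfrac12\|y-\bar y\|^2+\tfrac12\|u-\bar u\|^2+(p,\sigma)+\int y\,d\mu.$$

All terms are nonnegative, so (6.1) holds.

(i) Let $Y(x)=(1/64-|x|^2)_+^3$. The singular part of $\Delta^2Y$ is a positive multiple of arc length on $|x|=1/8$. Hence the construction applies to $Y(\cdot-b)$ for all $b\in[3/8,5/8]^2$.

Let $d$ be the supremum in (i), and identify $\Omega$ with the torus. Sixteen translates of $W$ span a space of dimension at most $16N$ which approximates every translate of $v=-\Delta Y$ within $d$. Let $P$ be the orthogonal projection onto this space, and let $e_k(x)=e^{2\pi ik\cdot x}$. Averaging over the translates, as in [13], gives

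$$d^2\ge\sum_{k\in\mathbb Z^2}|\hat v(k)|^2\big(1-\|Pe_k\|^2\big),\qquad\sum_k\|Pe_k\|^2\le16N.$$

In terms of the Bessel function $\mathrm J_4$, and with positive constants $c_1,c_2$,

$$|\hat v(k)|=c_1|k|^{-2}\,|\mathrm J_4(\pi|k|/4)|=c_2|k|^{-5/2}\big(|\cos(\pi|k|/4-\pi/4)|+O(|k|^{-1})\big).$$

In the range $n\le k_1\le2n$, $0\le k_2\le n$, the phases of horizontally adjacent points differ by an amount in $[\pi/(4\sqrt2),\pi/4]$. So one of the two cosines has modulus at least $1/4$. For large $n$, at least $n^2/2$ indices therefore satisfy $|\hat v(k)|^2\gtrsim n^{-5}$. Choosing $n^2\ge64N$ comparable to $N$ gives $d^2\gtrsim n^{-3}\gtrsim N^{-3/2}$.

(ii) Fix a nonzero $0\le\phi\in C_c^\infty((0,1/2)^2)$. Divide $Q_0$ into $n^2$ congruent squares with lower left corners $x_i$. For a small fixed $c_3>0$, the construction applies with $\mu=0$ to

$$\bar y=c_3n^{-4}\sum_i\theta_i\,\phi(n(\cdot-x_i)),\qquad\theta\in\{0,1\}^{n^2}.$$

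The corresponding controls have norm $\lesssim n^{-2}$. By the Gilbert–Varshamov bound, at least $e^{c_4n^2}$ of them have mutual distances at least $c_5n^{-2}$, with $c_4,c_5>0$ independent of $n$.

By a volume argument, an affine space of dimension at most $N$ approximates at most $e^{CN}$ of these controls within $c_5n^{-2}/4$. If $n^2$ is a sufficiently large multiple of $N$, one of them is therefore at distance at least $c_5n^{-2}/4\gtrsim N^{-1}$ from $W$. ∎

## References

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for optimal control of the obstacle problem. arXiv:1810.08556

[2] H.W. Alt, L.A. Caffarelli, Existence and regularity for a minimum problem with free boundary. J. Reine Angew. Math. **325**, 105–144 (1981)

[3] H. Antil, R. Khandelwal, U. Rakhimov, A discontinuous Galerkin method for optimal control of the obstacle problem. arXiv:2312.12582

[4] P. Binev, W. Dahmen, R. DeVore, Adaptive finite element methods with convergence rates. Numer. Math. **97**, 219–268 (2004)

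[5] H. Brezis, S. Wainger, A note on limiting cases of Sobolev embeddings and convolution inequalities. Commun. Partial Differ. Equ. **5**, 773–789 (1980)

[6] L.A. Caffarelli, A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets. Boll. Un. Mat. Ital. A (5) **18**, 109–113 (1981)

[7] Z. Chen, R.H. Nochetto, Residual type a posteriori error estimates for elliptic obstacle problems. Numer. Math. **84**, 527–548 (2000)

[8] C. Christof, G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065

[9] A. Demlow, N. Kopteva, Maximum-norm a posteriori error estimates for singularly perturbed elliptic reaction-diffusion problems. Numer. Math. **133**, 707–742 (2016)

[10] A. Gaevskaya, M. Hintermüller, R.H.W. Hoppe, C. Löbhard, Adaptive finite elements for optimally controlled elliptic variational inequalities of obstacle type, in *Optimization with PDE Constraints*, ed. by R.H.W. Hoppe (Springer, Cham, 2014), pp. 95–150

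[11] W. Gong, N. Yan, Adaptive finite element method for elliptic optimal control problems: convergence and optimality. arXiv:1505.01632

[12] M. Hintermüller, R.H.W. Hoppe, C. Löbhard, Dual-weighted goal-oriented adaptive finite elements for optimal control of elliptic variational inequalities. ESAIM Control Optim. Calc. Var. **20**, 524–546 (2014)

[13] R.S. Ismagilov, On n-dimensional diameters of compacts in a Hilbert space. Funct. Anal. Appl. **2**, 125–132 (1968)

[14] K. Kunisch, D. Wachsmuth, Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. ESAIM Control Optim. Calc. Var. **18**, 520–547 (2012)

[15] J.M. Melenk, I. Babuška, The partition of unity finite element method: basic theory and applications. Comput. Methods Appl. Mech. Eng. **139**, 289–314 (1996)

[16] C. Meyer, A. Rademacher, W. Wollner, Adaptive optimal control of the obstacle problem. SIAM J. Sci. Comput. **37**, A918–A945 (2015)

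[17] C. Meyer, O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem. SIAM J. Numer. Anal. **51**, 605–628 (2013)

[18] F. Mignot, Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)

[19] R.H. Nochetto, K.G. Siebert, A. Veeser, Fully localized a posteriori error estimators and barrier sets for contact problems. SIAM J. Numer. Anal. **42**, 2118–2135 (2005)
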